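# Independent Mistakes: A Matroid Form of the One-Inclusion Density Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the one-inclusion density and mistake bounds for binary, multiclass and list prediction. Rubinstein, Bartlett and Rubinstein bounded the density of a one-inclusion graph of VC-dimension $d$ in the $n$-cube by $D_n^d<d$, and Pabbaraju recently bounded multiclass density by the DS dimension. Our main result is a local inequality that contains both bounds. Each vertex selects its own set of directions, and is charged only the smaller of the global bound and the rank of that set. Rank is taken in any real-linear matroid in which the shattered sets are independent; for binary classes the matroid need not be linear. It follows that the mistakes at every vertex can be made to form an independent set, while their expected number still obeys the sharp global bound. In particular, for every class and every hierarchy of subdomains, one strategy has expected risk at most $d_g/n$ on each subdomain $g$, where $d_g$ is the dimension of the class on $g$. The constant is $1$ regardless of the number of labels and the size of the hierarchy, and it is optimal.

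*Key words:* one-inclusion mistake bounds, hypergraph density, multiclass prediction, matroids, shifting

## 1. Introduction

Haussler, Littlestone and Warmuth [12] showed that a class of VC-dimension $d$ can be learned from $n-1$ examples with expected risk at most $d/n$. Their strategy orients the one-inclusion graph of the sample, and its analysis rests on the fact that this graph has density at most $d$. Settling a conjecture of Kuzmin and Warmuth [13], Rubinstein, Bartlett and Rubinstein [16] replaced $d$ by the exact extremal density

$$D_n^d=n\binom{n-1}{\le d-1}\Big/\binom n{\le d}.$$

They also extended the strategy to multiclass prediction, where they bounded density by the Pollard dimension. Daniely and Shalev-Shwartz [7] conjectured a linear bound in what is now called the DS dimension, which characterizes multiclass learnability [6]. Pabbaraju [15] proved this conjecture with constant $1$, and for list prediction as well, using the polynomial method of Hanneke, Meng, Moran and Shaeiri [10].

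These theorems bound the number of leave-one-out mistakes but do not control their location. A class may be complicated on one part of its domain and simple on another, and the one-inclusion strategy can be forced to put all of its mistakes in the simple part. This paper shows that location can be controlled with no loss in the worst-case bound.

After the background in Section 2, we prove our main result in Section 3. In the binary case it reads as follows. Let $V\subseteq\{0,1\}^n$ have VC-dimension $d$, and let $r$ be the rank function of a matroid in which all shattered sets are independent. Then every set $E'$ of one-inclusion edges satisfies

$$|E'|\le\sum_{\boldsymbol v\in V}\min\{r(I_{\boldsymbol v}),\,D_n^d\},$$

where $I_{\boldsymbol v}$ is the set of directions of $E'$ at $\boldsymbol v$. Dropping the rank term gives the density bound of [16]. The general statement, Theorem 15, contains the density bound of [15] in the same way.

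In Section 4 we use this inequality to orient the hypergraph so that the mistakes at each vertex are independent. For any hierarchy of subdomains, or *groups*, we obtain one strategy that meets the global mistake bound together with the bound $d_g/n$ on every group $g$. We also obtain a strategy that adapts to a nested sequence of classes with no penalty.

Guarantees on many groups are the subject of multi-group learning [19,8,2]. The bounds in those papers carry logarithmic factors and depend on the size or dimension of the family of groups. The closest earlier work is a preprint of Bergam, Deng and Hsu [4], who proposed orienting the one-inclusion graph under one capacity constraint per group and announced the bound $d_g/n$ for binary classes and arbitrary groups. Their argument relies on a matching lemma that fails as stated (Example 24; see also their later paper [5]). We prove the bound for hierarchies, including the multiclass case, which they left open. We do not settle it for arbitrary overlapping groups.

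Finally, Section 5 shows that both terms in our bound are sharp.

## 2. Definitions & background

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The label set is $\mathcal Y=\{0,\dots,k\}$ with $k\ge1$. For $\boldsymbol v\in\mathcal Y^n$ and $S\subseteq[n]$, the restriction of $\boldsymbol v$ to $S$ is $\boldsymbol v_S$, and $\operatorname{supp}\boldsymbol v=\{i: v_i\ne0\}$. The projection of a class $V$ onto $S$ is $\Pi_S(V)$. Classes are nonempty. Put

$$D_{n,k}^d=\frac{\sum_{j=0}^d j\binom nj k^j}{\sum_{j=0}^d\binom nj k^j}.$$

Then $D_{n,1}^d=D_n^d$, and $D_{n,k}^d<d$ for $d\ge1$.

### 2.1. Prediction and orientations

Fix a list size $\ell\ge1$; ordinary prediction is the case $\ell=1$. A target $f$ is chosen from a known class $\mathcal F\subseteq\mathcal Y^{\mathcal X}$, and $X_1,\dots,X_n$ are drawn independently from an unknown distribution $P$. A *strategy* sees these points and the labels of the first $n-1$, and outputs at most $\ell$ labels. It makes a *mistake* if $f(X_n)$ is not among them. As usual we assume measurability wherever an expectation is taken. The underlying leave-one-out bounds do not need this assumption.

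**Definition 1 (Lines and orientations)** *An $i$-line of $V\subseteq\mathcal Y^n$ is a maximal set of members of $V$ that agree outside coordinate $i$. Lines in different directions are regarded as distinct. An orientation assigns a set $O_{\boldsymbol v}\subseteq[n]$ to each $\boldsymbol v\in V$ so that every $i$-line has at most $\ell$ members with $i\notin O_{\boldsymbol v}$. These members are the heads of the line.*

The lines with at least two members are the hyperedges of the one-inclusion hypergraph. A strategy that predicts the labels of the heads can err on target $\boldsymbol v$ only when the held-out coordinate belongs to $O_{\boldsymbol v}$.

A set $S$ is *DS-shattered* by $V$ if $\Pi_S(V)$ has a nonempty finite subset all of whose lines have more than $\ell$ members. The largest size of such a set is $\operatorname{DS}(V)$. The results we strengthen are the following.

**Theorem 2 (Known density bounds [16,15])** *With the sum taken over all lines $e$ of $V$,*

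$$\sum_e(|e|-\ell)_+\le\operatorname{DS}(V)\,|V|.$$

*If $k=\ell=1$ and $V$ has VC-dimension $d$, the left-hand side is at most $D_n^d\,|V|$.*

### 2.2. Balanced sets

One linear notion of shattering lets us treat the usual dimensions together.

**Definition 3 (Balanced sets)** *A function $\omega:V\to\mathbb R$ is $i$-balanced if*

$$\sum_{\boldsymbol v\in e}\omega(\boldsymbol v)\,v_i^p=0\qquad\text{for every $i$-line $e$ and every integer }0\le p<\ell,$$

*where $0^0=1$. The class $V$ balances $S$ if some nonzero function on $\Pi_S(V)$ is $i$-balanced for all $i\in S$. We write $\operatorname{bdim}(V;g)$ for the largest size of a balanced subset of $g$, and $\operatorname{bdim}(V)=\operatorname{bdim}(V;[n])$. On an infinite domain we take suprema over finite subsets.*

**Lemma 4** *Subsets of balanced sets are balanced, and balanced sets are DS-shattered. If $\ell=1$, balanced sets are also shattered in the senses of the Pollard and Graph dimensions [3]. If $k=\ell=1$, the balanced sets are exactly the VC-shattered sets.*

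**Proof.** Let $\omega$ witness that $S$ is balanced. Fixing coordinate $j$ at a value for which $\omega$ is not identically zero gives a witness for $S\setminus\{j\}$. Vandermonde matrices are nonsingular, so every line that meets the support of $\omega$ meets it in more than $\ell$ points. Thus $S$ is DS-shattered.

Let $\ell=1$, and let $\boldsymbol y$ be the lexicographically largest point of that support. Map $\Pi_S(V)$ into $\{0,1\}^S$ using the tests $\mathbf 1[t\ge y_i]$ for the Pollard dimension, or $\mathbf 1[t=y_i]$ for the Graph dimension. Give each pattern the total $\omega$-mass of its preimage. Adjacent patterns have opposite masses, because their joint preimage is a union of lines. The all-ones pattern has mass $\omega(\boldsymbol y)\ne0$, so every pattern occurs.

Finally, the signed parity function balances any VC-shattered set. ■

Consequently every upper bound below remains true with $\operatorname{bdim}$ replaced by the DS dimension or, when $\ell=1$, by the Pollard or Graph dimension.

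### 2.3. Matroids

A matroid on $[n]$ is *linear* if there are vectors $\boldsymbol a_1,\dots,\boldsymbol a_n$ in a real vector space such that its rank function is $r(S)=\dim\operatorname{span}\{\boldsymbol a_i:i\in S\}$.

**Definition 5 (Admissible matroids)** *A matroid on $[n]$ bounds $V$ if every set balanced by $V$ is independent. It is admissible for $V$ if it bounds $V$ and either it is linear or $k=\ell=1$.*

The uniform matroid of rank $\operatorname{bdim}(V)$ is always admissible. A *hierarchy* is a family of sets in which any two members are nested or disjoint. Every hierarchy supplies a further admissible matroid.

**Lemma 6** *For every $V$ and every hierarchy $\mathcal H$ on $[n]$, some linear matroid bounds $V$ and satisfies $r(g)\le\operatorname{bdim}(V;g)$ for all $g\in\mathcal H$.*

**Proof.** Add $[n]$ and all singletons to $\mathcal H$. Working upwards, we assign to the elements of each nonempty $g\in\mathcal H$ vectors in $\mathbb R^{\operatorname{bdim}(V;g)}$ so that balanced subsets of $g$ are independent. This is immediate for singletons.

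A larger $g$ is partitioned by its maximal proper subsets in $\mathcal H$. Take the direct sum of their vector configurations. By Lemma 4, every balanced subset of $g$ is independent in this sum. These subsets span finitely many subspaces, each of dimension at most $\operatorname{bdim}(V;g)$. A generic linear map to $\mathbb R^{\operatorname{bdim}(V;g)}$ is injective on all of them, and gives the configuration for $g$.

Linear maps do not increase rank, so the configuration for $[n]$ has the required properties. ■

A *polymatroid function* on a finite set $U$ is a real-valued, monotone, submodular function $\rho$ with $\rho(\emptyset)=0$. Its polytope is

$$P(\rho)=\{x\in\mathbb R_{\ge0}^U:\ x(A)\le\rho(A)\text{ for all }A\subseteq U\},\qquad x(A)=\sum_{u\in A}x_u.$$

For a constant $b\ge0$, the truncation $\min\{\rho,b\}$ is again a polymatroid function.

**Theorem 7 (Edmonds [9]; see [17, Chapters 41 and 46])** *For polymatroid functions $\rho_1,\rho_2$ on $U$,*

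$$\max\{x(U):x\in P(\rho_1)\cap P(\rho_2)\}=\min_{A\subseteq U}\big(\rho_1(A)+\rho_2(U\setminus A)\big).$$

*If both are matroid rank functions, then $P(\rho_1)\cap P(\rho_2)$ is the convex hull of the indicator vectors of the common independent sets.*

## 3. Conservation laws and hypergraph density

A *selection* is a family $A=(A_{\boldsymbol v})_{\boldsymbol v\in V}$ of subsets of $[n]$. For an $i$-line $e$ put $e_A=\{\boldsymbol v\in e:i\in A_{\boldsymbol v}\}$, and define

$$N(A)=\sum_e(|e_A|-\ell)_+ .$$

When $k=\ell=1$, this counts the edges whose direction is selected at both ends.

For linear matroids we realize $N(A)$ as the dimension of a space of flows, and show that a few conservation laws at each vertex force a flow to vanish. Counting vector-valued equilibrium conditions in this way is a familiar device in rigidity theory [20].

### 3.1. Conserved flows vanish

For $S\subseteq[n]$, let $\mathcal P_S$ be the span of the functions

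$$\boldsymbol v\longmapsto\mathbf 1[\boldsymbol v_S=\boldsymbol y]\prod_{j\notin S}v_j^{p_j},\qquad \boldsymbol y\in\mathcal Y^S,\quad 0\le p_j<\ell .$$

For $\ell=1$ this is the space of functions that depend only on the coordinates in $S$. The spaces increase with $S$, and $\mathcal P_{[n]}$ contains every function.

Write $\langle\omega,\phi\rangle=\sum_{\boldsymbol v\in V}\omega(\boldsymbol v)\phi(\boldsymbol v)$. A function is $i$-balanced exactly when it is orthogonal to $\mathcal P_{[n]\setminus\{i\}}$. Hence

$$\omega\text{ is $i$-balanced},\quad \phi\in\mathcal P_S,\quad i\notin S\quad\Longrightarrow\quad\langle\omega,\phi\rangle=0. \tag{1}$$

The next lemma is a version of the spanning lemma of [10] that keeps track of which coordinate sets are needed. For the binary case see also [18]. The use of such a lemma to bound multiclass density is due to [15].

**Lemma 8** *The restrictions to $V$ of the spaces $\mathcal P_S$, with $S$ balanced by $V$, together span $\mathbb R^V$.*

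**Proof.** Let $\omega\in\mathbb R^V$ be nonzero, and choose an inclusion-minimal $S$ such that $\omega$ is not orthogonal to $\mathcal P_S$. It suffices to show that $S$ is balanced.

For some monomial $q=\prod_{j\notin S}v_j^{p_j}$ with all $p_j<\ell$, the function

$$\omega'(\boldsymbol y)=\langle\omega,\ \mathbf 1[\boldsymbol v_S=\boldsymbol y]\,q\rangle$$

on $\Pi_S(V)$ is nonzero. Let $i\in S$, and let $e$ be an $i$-line of $\Pi_S(V)$ with common value $\boldsymbol z$ on $S\setminus\{i\}$. For $p<\ell$,

$$\sum_{\boldsymbol y\in e}\omega'(\boldsymbol y)\,y_i^p=\langle\omega,\ \mathbf 1[\boldsymbol v_{S\setminus\{i\}}=\boldsymbol z]\,v_i^p\,q\rangle=0,$$

since $\omega$ is orthogonal to $\mathcal P_{S\setminus\{i\}}$ by minimality. ■

**Lemma 9 (Conservation lemma)** *Let $\boldsymbol a_1,\dots,\boldsymbol a_n$ represent a matroid that bounds $V$. Suppose that $\omega_i$ is $i$-balanced for each $i\in[n]$, and that*

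$$\sum_{i=1}^n\omega_i(\boldsymbol v)\,\boldsymbol a_i=\boldsymbol 0\qquad\text{for all }\boldsymbol v\in V.$$

*Then every $\omega_i$ is zero.*

**Proof.** Let $S$ be balanced and let $\phi\in\mathcal P_S$. Multiply the displayed equation by $\phi(\boldsymbol v)$ and sum over $V$, to obtain $\sum_i\langle\omega_i,\phi\rangle\boldsymbol a_i=\boldsymbol 0$. The coefficients with $i\notin S$ vanish by (1). The vectors indexed by $S$ are independent, so the other coefficients vanish too. By Lemma 8, each $\omega_i$ is therefore orthogonal to all of $\mathbb R^V$. ■

### 3.2. The cost of interpolation

At vertices where the rank exceeds the global bound, we will enforce conservation more cheaply by testing against a spanning family.

**Definition 10** *The cost $c(B)$ of $B\subseteq V$ is the minimum of $\sum_j|S_j|$ over all finite families of functions $\phi_j\in\mathcal P_{S_j}$ whose restrictions span $\mathbb R^B$.*

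Call $W\subseteq\mathcal Y^n$ *zero-closed* if replacing any coordinate of a member by $0$ gives another member.

**Lemma 11** *If $W$ is zero-closed and its members have at most $d$ nonzero coordinates, then $\sum_{\boldsymbol w\in W}|\operatorname{supp}\boldsymbol w|\le D_{n,k}^d|W|$. In particular, $D_{m,k}^d\le D_{n,k}^d$ for $m\le n$.*

**Proof.** We may assume $d\le n$. Write $D=D_{n,k}^d$ and $t_j=\binom njk^j$, and let $h_j$ count the members of $W$ with $j$ nonzero coordinates. Counting the ways to zero one coordinate gives $jh_j\le(n-j+1)k\,h_{j-1}$. Hence $h_j/t_j$ is nonincreasing. If $\lambda$ is its value at $j=\lceil D\rceil$, then

$$\sum_{j\le d}(j-D)h_j\le\lambda\sum_{j\le d}(j-D)t_j=0.$$

For the last claim, take all vectors of $\mathcal Y^m$ with at most $d$ nonzero coordinates and pad them with zeros. ■

**Lemma 12** *Let $B\subseteq V$.*

*(i) Suppose that $V_1\subseteq\dots\subseteq V_s=V$. Put $b(\boldsymbol v)=\operatorname{bdim}(V_j)$ for the least $j$ with $\boldsymbol v\in V_j$. Then $c(B)\le\sum_{\boldsymbol v\in B}b(\boldsymbol v)$.*

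*(ii) If $\ell=1$ and $\operatorname{bdim}(V)\le d$, then $c(B)\le D_{n,k}^d|B|$.*

**Proof.** (i) Let $B_0=\emptyset$ and $B_j=B\cap V_j$. Functions that form a basis on $B_{j-1}$ remain independent on $B_j$. By Lemma 8 applied to $V_j$, they extend to a basis on $B_j$ by the addition of $|B_j\setminus B_{j-1}|$ functions, each in some $\mathcal P_S$ with $|S|\le\operatorname{bdim}(V_j)$. Now sum over $j$.

(ii) We use standard monomials, in the manner of [1]. For $\boldsymbol\alpha\in\mathcal Y^n$ let

$$m_{\boldsymbol\alpha}(\boldsymbol v)=\prod_{i\in\operatorname{supp}\boldsymbol\alpha}\mathbf 1[v_i=\alpha_i].$$

The functions with $\operatorname{supp}\boldsymbol\alpha\subseteq S$ span $\mathcal P_S$. Order the indices by support size, breaking ties lexicographically. Let $W$ consist of those $\boldsymbol\alpha$ for which $m_{\boldsymbol\alpha}$ is not a linear combination of earlier monomials on $B$. The corresponding monomials form a basis of $\mathbb R^B$, so $|W|=|B|$. By Lemma 8, the members of $W$ have at most $d$ nonzero coordinates.

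We claim that $W$ is zero-closed. Let $\boldsymbol\alpha'$ arise from $\boldsymbol\alpha$ by zeroing a nonzero coordinate $i$, and suppose that $\boldsymbol\alpha'\notin W$. On $B$, write $m_{\boldsymbol\alpha'}$ as a combination of monomials $m_{\boldsymbol\gamma}$ with $\boldsymbol\gamma<\boldsymbol\alpha'$, and multiply by $\mathbf 1[v_i=\alpha_i]$. If $\gamma_i\ne0$, then $m_{\boldsymbol\gamma}$ either vanishes or is unchanged. If $\gamma_i=0$, its index acquires the entry $\alpha_i$ in position $i$, and the new index precedes $\boldsymbol\alpha$. Thus $m_{\boldsymbol\alpha}$ is a combination of earlier monomials, and $\boldsymbol\alpha\notin W$.

Lemma 11 now bounds the cost of this basis. ■

### 3.3. Shifting a subgraph

For binary classes, shifting removes the need for a linear representation. Recall from [11] that the shift of $V\subseteq\{0,1\}^n$ along $s$ changes the $s$th coordinate of a member from $1$ to $0$ whenever the resulting point is absent from $V$. Every set shattered by the shifted class is shattered by $V$ [11]. We shift a set of edges along with the vertices, and write $I_{\boldsymbol v}(E)$ for the set of directions of the edges of $E$ at $\boldsymbol v$.

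**Lemma 13** *Let $E$ be a set of one-inclusion edges of $V\subseteq\{0,1\}^n$, and let $\rho$ be a polymatroid function on $[n]$. There are a zero-closed class $W$ and a set $E^*$ of its one-inclusion edges such that:*

*(i) $|E^*|=|E|$, and every set shattered by $W$ is shattered by $V$;*

*(ii) $I_{\boldsymbol w}(E^*)\subseteq I_{\boldsymbol u}(E^*)$ whenever $\boldsymbol u\le\boldsymbol w$ coordinatewise;*

*(iii) $\sum_{\boldsymbol w\in W}\rho(I_{\boldsymbol w}(E^*))\le\sum_{\boldsymbol v\in V}\rho(I_{\boldsymbol v}(E))$.*

**Proof.** When shifting along $s$, leave the edges of direction $s$ in place. Move each other edge in the face $v_s=1$ to its translate in the face $v_s=0$, unless that translate already belongs to $E$. This preserves the number of edges.

The resulting edges belong to the shifted class. Indeed, the lower point of every occupied $s$-line is present after the shift. An edge retains an endpoint in the upper face only if the $s$-lines of both its endpoints were full.

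Consider points $\boldsymbol u,\boldsymbol w$ of the cube that differ only in that $u_s=0$ and $w_s=1$. Direction $s$ occurs at both or at neither. The shift therefore replaces their direction sets by $I_{\boldsymbol u}\cup I_{\boldsymbol w}$ and $I_{\boldsymbol u}\cap I_{\boldsymbol w}$, respectively. By submodularity, the sum in (iii) does not increase.

Each shift that changes anything reduces the total Hamming weight of the vertices and edge endpoints. We thus reach a pair $(W,E^*)$ fixed by all shifts. For such a pair, $W$ is zero-closed and (ii) holds. ■

### 3.4. The local density bound

**Proposition 14** *Let $r$ be the rank function of a linear matroid that bounds $V$. For every selection $A$ and every $B\subseteq V$,*

$$N(A)\le c(B)+\sum_{\boldsymbol v\in V\setminus B}r(A_{\boldsymbol v}).$$

**Proof.** Let $\Omega$ be the space of tuples $(\omega_1,\dots,\omega_n)$ in which $\omega_i$ is $i$-balanced and supported on $\{\boldsymbol v:i\in A_{\boldsymbol v}\}$. The members of an $i$-line have distinct $i$th coordinates, so the balance equations on $e_A$ have rank $\min\{\ell,|e_A|\}$. Hence $\dim\Omega=N(A)$.

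Let $\boldsymbol a_1,\dots,\boldsymbol a_n$ represent the matroid, and put $\boldsymbol u(\boldsymbol v)=\sum_i\omega_i(\boldsymbol v)\boldsymbol a_i$. Choose functions $\phi_j\in\mathcal P_{S_j}$ attaining $c(B)$, and impose the equations

$$\boldsymbol u(\boldsymbol v)=\boldsymbol 0\quad(\boldsymbol v\notin B),\qquad\qquad\langle\omega_i,\phi_j\rangle=0\quad(\text{all $j$ and all }i\in S_j). \tag{2}$$

The vector $\boldsymbol u(\boldsymbol v)$ lies in a fixed space of dimension $r(A_{\boldsymbol v})$. So (2) amounts to at most $c(B)+\sum_{\boldsymbol v\notin B}r(A_{\boldsymbol v})$ homogeneous scalar equations. It suffices to show that their only solution in $\Omega$ is zero.

For any solution, (1) and (2) give $\langle\omega_i,\phi_j\rangle=0$ for all $i$ and $j$. Since $\boldsymbol u$ vanishes outside $B$,

$$\sum_{\boldsymbol v\in B}\phi_j(\boldsymbol v)\,\boldsymbol u(\boldsymbol v)=\sum_i\langle\omega_i,\phi_j\rangle\,\boldsymbol a_i=\boldsymbol 0\qquad\text{for every }j.$$

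The $\phi_j$ span $\mathbb R^B$, so $\boldsymbol u$ vanishes on $B$ as well. By Lemma 9 every $\omega_i$ is zero. ■

From now on, given a bound $d$ on the dimension, we write

$$\beta=D_{n,k}^d\ \text{ if }\ell=1,\qquad\qquad\beta=d\ \text{ if }\ell>1.$$

**Theorem 15 (Local density bound)** *Let $V\subseteq\mathcal Y^n$ satisfy $\operatorname{bdim}(V)\le d$, and let $r$ be the rank function of a matroid admissible for $V$. Then every selection $A$ satisfies*

$$\sum_e(|e_A|-\ell)_+\ \le\ \sum_{\boldsymbol v\in V}\min\{r(A_{\boldsymbol v}),\,\beta\}. \tag{3}$$

**Proof.** Suppose first that the matroid is linear. Apply Proposition 14 with $B=\{\boldsymbol v:r(A_{\boldsymbol v})>\beta\}$. We have $c(B)\le\beta|B|$, by Lemma 12(ii) if $\ell=1$ and by Lemma 12(i) with $s=1$ otherwise. This proves (3).

Now let $k=\ell=1$, with the matroid arbitrary. Let $E$ be the set of edges selected at both ends, so that $|E|=N(A)$ and $I_{\boldsymbol v}(E)\subseteq A_{\boldsymbol v}$. Apply Lemma 13 with $\rho=\min\{r,\beta\}$, and abbreviate $I_{\boldsymbol w}=I_{\boldsymbol w}(E^*)$. We count the edges of $E^*$ at their upper endpoints.

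By Lemma 13(ii), the set $B=\{\boldsymbol w\in W:r(I_{\boldsymbol w})>\beta\}$ is zero-closed. The support of each $\boldsymbol w\in W$ is shattered by $W$ and hence by $V$, so it is independent and has size at most $d$. By Lemma 11, at most $\beta|B|$ edges have their upper endpoint in $B$.

At any $\boldsymbol w\notin B$, the downward directions lie in $I_{\boldsymbol w}\cap\operatorname{supp}\boldsymbol w$. This set is independent, so its size is at most $r(I_{\boldsymbol w})=\rho(I_{\boldsymbol w})$. Altogether,

$$N(A)=|E^*|\le\sum_{\boldsymbol w\in W}\rho(I_{\boldsymbol w})\le\sum_{\boldsymbol v\in V}\rho(A_{\boldsymbol v}). \qquad ■$$

Taking a uniform matroid and $A_{\boldsymbol v}=[n]$ for all $\boldsymbol v$ recovers Theorem 2. By Lemma 4 it also recovers the Pollard-dimension bound of [16]. The additional strength of (3) comes from allowing a different selection at each vertex, as the orientation argument below requires.

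## 4. Independent orientations and mistake bounds

**Lemma 16** *Let $r$ be a matroid rank function on $[n]$, and let $b:V\to[0,\infty)$ satisfy*

$$N(A)\le\sum_{\boldsymbol v\in V}\min\{r(A_{\boldsymbol v}),b(\boldsymbol v)\}$$

*for every selection $A$. Then $V$ has a random orientation such that, for every $\boldsymbol v$, the set $O_{\boldsymbol v}$ is always independent and of size at most $\lceil b(\boldsymbol v)\rceil$, and $\mathbb E|O_{\boldsymbol v}|\le b(\boldsymbol v)$.*

**Proof.** Identify selections with subsets of $U=V\times[n]$. Define polymatroid functions

$$\rho_1(A)=\sum_{\boldsymbol v}\min\{r(A_{\boldsymbol v}),b(\boldsymbol v)\},\qquad\rho_2(A)=\sum_e\min\{|e_A|,(|e|-\ell)_+\}.$$

The second is the rank function of a partition matroid. Put $t=\rho_2(U)$. Summing the identity

$$\min\{|e|-|e_A|,\ (|e|-\ell)_+\}=(|e|-\ell)_+-(|e_A|-\ell)_+$$

over all lines gives $\rho_2(U\setminus A)=t-N(A)$. The hypothesis thus says that $\rho_1(A)+\rho_2(U\setminus A)\ge t$ for all $A$. By Theorem 7 there is an $x\in P(\rho_1)\cap P(\rho_2)$ with $x(U)=t$.

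Rounding every $b(\boldsymbol v)$ up turns $\rho_1$ into a matroid rank function $\rho_1'\ge\rho_1$. By the second part of Theorem 7, $x$ is the expected indicator vector of a random set $O$ that is independent for both $\rho_1'$ and $\rho_2$. Since $|O|\le t$ and $\mathbb E|O|=t$, we always have $|O|=t$. Hence $|e_O|=(|e|-\ell)_+$ on every line, and $O$ is an orientation.

Independence for $\rho_1'$ gives the first two properties of $O_{\boldsymbol v}$. Finally, $\mathbb E|O_{\boldsymbol v}|=x(\{\boldsymbol v\}\times[n])\le b(\boldsymbol v)$. ■

Theorem 15 and Lemma 16 combine to give the orientation form of the main result.

**Theorem 17 (Independent orientations)** *Let $\operatorname{bdim}(V)\le d$, and let $M$ be admissible for $V$. Then $V$ has a random orientation in which every $O_{\boldsymbol v}$ is always independent in $M$ and of size at most $\lceil\beta\rceil$, and $\mathbb E|O_{\boldsymbol v}|\le\beta$.*

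### 4.1. Expected risk bounds

**Theorem 18 (Matroid mistake bound)** *Let $\operatorname{bdim}(\mathcal F)\le d$, and for each finite $T\subseteq\mathcal X$ let $M_T$ be admissible for $\Pi_T(\mathcal F)$. There is a randomized strategy such that, for every target $f\in\mathcal F$, every distribution $P$ and every cost function $w:\mathcal X\to[0,\infty)$,*

$$\Pr(\text{mistake})\le\frac\beta n,\qquad\quad\mathbb E\big[w(X_n)\mathbf 1[\text{mistake}]\big]\le\frac1n\,\mathbb E\Big[\max_I\sum_{x\in I}w(x)\Big].$$

*The maximum is over the independent sets of $M_T$ for $T=\{X_1,\dots,X_n\}$. The strategy does not depend on $w$. A deterministic strategy satisfies the same bounds with $\lceil\beta\rceil$ in place of $\beta$.*

**Proof.** For each $T$ with $|T|\le n$, fix a random orientation of $\Pi_T(\mathcal F)$ as in Theorem 17. Its expected outdegrees are at most $\beta$, by the last claim of Lemma 11.

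If the test point occurs in the training sample, repeat its label. Otherwise let $T$ be the set of training and test points. The training labels determine a line of $\Pi_T(\mathcal F)$ in the direction of the test point. Draw the orientation and output the labels of the heads of that line.

We now use the leave-one-out argument of [12]. Fix $x_1,\dots,x_n$ and hold out each point in turn. The set $T$ is the same in all $n$ cases, so we may couple them by using one draw of the orientation. The mistakes then occur at distinct points of $O_{f|_T}$. This set is independent, and its expected size is at most $\beta$. By exchangeability, the expected loss at $X_n$ is $1/n$ times the expected total leave-one-out loss, which gives both bounds.

For the deterministic strategy, fix one orientation in the support for each $T$. ■

**Corollary 19 (Hierarchical mistake bound)** *Let $\operatorname{bdim}(\mathcal F)\le d$, and let $\mathcal H$ be any hierarchy on $\mathcal X$. One randomized strategy satisfies, for every target and distribution,*

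$$\Pr(\text{mistake})\le\frac\beta n\qquad\text{and}\qquad\Pr(\text{mistake and }X_n\in g)\le\frac{\operatorname{bdim}(\mathcal F;g)}n\quad\text{for all }g\in\mathcal H.$$

*A deterministic strategy does the same with $\lceil\beta\rceil$ in place of $\beta$.*

**Proof.** The sets $g\cap T$ form a hierarchy on $T$. Take $M_T$ from Lemma 6, and let $w$ be the indicator of $g$. ■

The group bounds also hold when $\mathcal F$ has infinite dimension, since on samples of size $n$ the argument applies with $d=n$.

**Corollary 20 (Nested classes)** *Let $\mathcal F$ be the union of classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$, and let $\mathcal H$ be a hierarchy. One deterministic strategy satisfies the group bounds of Corollary 19 and, for every $j$, has risk at most $\operatorname{bdim}(\mathcal F_j)/n$ on all targets in $\mathcal F_j$.*

**Proof.** The projections $\Pi_T(\mathcal F_j)$ form a chain with finitely many distinct members. Take $b$ from Lemma 12(i) and the matroid from Lemma 6. Proposition 14 with $B=\{\boldsymbol v:r(A_{\boldsymbol v})>b(\boldsymbol v)\}$ verifies the hypothesis of Lemma 16. As $b$ is integer-valued, we obtain an orientation in which each $O_{\boldsymbol v}$ is independent and $|O_{\boldsymbol v}|\le b(\boldsymbol v)$. Conclude as in Theorem 18. ■

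### 4.2. Comparison with the usual strategy

The strategies of [12,16] minimize the maximum outdegree. They do not satisfy the leave-one-out form of Corollary 19, however ties are broken.

**Example 21** Take $m$ *gate* coordinates and $m$ further blocks of $2m$ coordinates each. Let $C_j$ consist of the binary vectors that equal $1$ at gate $j$, are arbitrary on block $j$, and vanish elsewhere. Put $V=\{\boldsymbol 0\}\cup C_1\cup\dots\cup C_m$. This class has VC-dimension $d=2m$, and its restriction to the gates has VC-dimension $1$.

Its graph consists of $m$ disjoint $2m$-cubes, each joined to $\boldsymbol 0$ by one gate edge, and so has exactly $m|V|$ edges. Orienting each cube along an Euler tour and the gate edges away from $\boldsymbol 0$ gives maximum outdegree $m$. Every optimal orientation, deterministic or randomized, therefore has expected outdegree exactly $m$ at every vertex.

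On target $\boldsymbol 0$, the usual strategy thus errs at all $d/2$ gates. The strategy of Corollary 19, with the gates as a group, errs at no more than one.

## 5. Lower bounds

Throughout this section $\ell=1$. We first show that the rank term is asymptotically sharp for every matroid and every group, and that the global term is exact.

**Proposition 22** *Let $M$ be a matroid on $[n]$ with rank function $r$, and let $V_M\subseteq\mathcal Y^n$ consist of the vectors with independent support. Then $M$ bounds $V_M$. For every $g\subseteq[n]$ and every random orientation of $V_M$, some vertex satisfies*

$$\mathbb E|O_{\boldsymbol v}\cap g|\ge\frac k{k+1}\,r(g).$$

*If $M$ is uniform of rank $d$, then some vertex satisfies $\mathbb E|O_{\boldsymbol v}|\ge D_{n,k}^d$.*

**Proof.** Suppose that a dependent set $S$ is balanced, with witness $\omega$. Choose a point in the support of $\omega$ with as many nonzero coordinates as possible. It has a zero coordinate $i\in S$. Its $i$-line contains another point of the support, which has more nonzero coordinates. This is a contradiction, so $M$ bounds $V_M$.

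Let $I$ be a basis of $g$. All vectors supported within $I$ belong to $V_M$. For each $i\in I$ they split into $i$-lines of size $k+1$, each with at most one head. Averaging over these vectors gives the first inequality.

In each $i$-line of $V_M$, exactly one member vanishes at $i$. Thus $\sum_{\boldsymbol v}|O_{\boldsymbol v}|\ge\sum_{\boldsymbol v}|\operatorname{supp}\boldsymbol v|$. For the uniform matroid the right-hand side equals $D_{n,k}^d|V_M|$. ■

In the binary prediction model, Li, Long and Srinivasan [14] showed that the constant $1$ in $d/n$ is optimal as $n/d\to\infty$. This applies to Corollary 19 already with a single group. For large $d$, the following argument rules out a constant-factor improvement at any sample size. Note that $D_n^d/n\le\min\{d/n,1/2\}$.

**Proposition 23** *For all $n,d\ge1$ there is a binary class of VC-dimension at most $d$ on which every strategy has worst-case expected risk at least $(1-2d^{-1/3})\min\{d/n,1/2\}$.*

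**Proof.** Put $\epsilon=d^{-1/3}$. We may assume $\epsilon<1/2$. Let $p=(1-\epsilon)\min\{d/n,1/2\}$, and let the concepts be the subspaces of $\mathbb F_q^{d+1}$ of dimension at most $d$. A shattered set is linearly independent and lies in one concept, so the VC-dimension is at most $d$.

Choose a uniformly random $(d+1)\times d$ matrix $G$, and take its image as the target. To draw a point, first draw a bit $Y$ with mean $p$. If $Y=0$, output a uniform point of the domain. If $Y=1$, output $G\boldsymbol u$ for a uniform $\boldsymbol u\in\mathbb F_q^d$. With probability at least $1-n/q$, the bits $Y_1,\dots,Y_n$ are the true labels.

Condition on any values of these bits with at most $d$ ones. The corresponding vectors $\boldsymbol u$ are linearly independent with probability at least $1-d/q$. In that event, averaging over $G$, the $n$ points are independent and uniform.

It follows that, given $Y_1,\dots,Y_{n-1}$ with at most $d-1$ ones, the laws of the strategy's input under $Y_n=0$ and $Y_n=1$ are at total variation distance $o(1)$ as $q\to\infty$. The conditional risk is therefore at least $p-o(1)$.

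The sum $Y_1+\dots+Y_{n-1}$ has mean at most $(1-\epsilon)d$ and variance at most $d$. By Chebyshev's inequality it is less than $d$ with probability at least $1-\epsilon$. The average risk is thus at least $(1-\epsilon)^2\min\{d/n,1/2\}-o(1)$. Take $q$ sufficiently large. ■

Finally, the dimension of a group cannot be replaced by its density. The matching lemma [4, Lemma 2] asserts that there is always a fractional orientation whose outdegree in each group $g$ is at most the maximum subgraph density of the edges with directions in $g$.

**Example 24** For $V=\{00,10,01\}$ and the groups $\{1\},\{2\},\{1,2\}$, these densities are $1/2$, $1/2$ and $2/3$. The first two constraints force outdegree $1$ at $00$, which violates the third.

For overlapping groups, rounding the densities up does not help. Fix a vertex $x_0$ of $K_4$. Let $V\subseteq\{0,1\}^6$ consist of the edge sets whose set of odd-degree vertices is $\{x_0\}\triangle\{x\}$ for some $x$, and call $x$ the type of the edge set. Let $g_x$ consist of the three edges at $x$. A member of type $x$ has neighbors in exactly the directions $g_x$. The one-inclusion edges with directions in $g_x$ form disjoint stars, so they have density below $1$. Capacity $1$ in every group would force every outdegree to be at most $1$, which is impossible in a $3$-regular graph.

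## 6. Conclusions and open problems

We have replaced the global one-inclusion density bounds of [16,15] by a local inequality governed by a matroid. It yields orientations whose mistakes are independent, while keeping the bound $D_n^d/n$ and its multiclass counterpart. For every hierarchy of groups it gives the bound $d_g/n$ on all groups at once, with the optimal constant.

Two questions remain. First, our multiclass proof needs a linear representation, whereas the binary shifting proof does not. We do not know whether Theorem 15 holds for all bounding matroids when $k>1$. Second, the balanced sets of a class need not form a matroid. Is it nevertheless true that

$$N(A)\le\sum_{\boldsymbol v\in V}\operatorname{bdim}(V;A_{\boldsymbol v})$$

for every selection $A$? This inequality is necessary for the leave-one-out form of Corollary 19 to hold with constant $1$ for arbitrary overlapping groups.
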